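# A Short Proof of the Sample Complexity Bound for Multi-agent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent inverse reinforcement learning asks which rewards explain an observed equilibrium. Freihaut and Ramponi bound the number of samples needed to recover these rewards in an entropy-regularized Markov game, with accuracy measured by exploitability. We prove their bound from one telescoping identity and one Chernoff bound. The argument treats all feasible rewards at once and needs no concentration for the transition model. Its leading term depends on the larger action space instead of the joint one, and not on the smallest expert probability. Examples identify the parameter conditions and conventions that the original statement needs.

## 1 Introduction

Inverse Reinforcement Learning (IRL) infers rewards from expert behavior [Ng and Russell, 2000]. Since many rewards explain the same behavior, Metelli et al. [2021] proposed to estimate all of them, the *feasible reward set*, using a generative model.

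Freihaut and Ramponi [2025], henceforth FR, carry this program over to Multi-agent IRL (MAIRL). Their experts play a quantal response equilibrium (QRE) of a two-player general-sum Markov game and choose every action with probability at least $\Delta_{\min}$. Their main result, Theorem 3.9, states that uniform sampling meets an exploitability criterion with $\tilde{\mathcal O}(F)$ samples, where

$$
F:=\frac{\gamma^2R_{\max}^2|\mathcal S||\mathcal A||\mathcal B|}{(1-\gamma)^4\varepsilon^2\Delta_{\min}^4}. \tag{1}
$$

Their proof solves for one entry of the reward, perturbs and rescales the resulting formula, and controls the error with five concentration bounds. A simulation lemma then turns reward error into exploitability. We know of no other proof. Appendix A discusses related work and the origin of the ideas used here. Our first question is:

> (Q1) *Can exploitability be bounded without passing through reward error?*

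It can. Under every recovered reward, the empirical expert pair is an equilibrium of the recovered game, so this pair is the object to control. We expand its value around the value of the true equilibrium. The equilibrium equation cancels everything except one term linear in the opponent's error and one relative entropy. The complete proof is Appendix B, and it uses no result of FR.

The bound (1) vanishes at $\gamma=0$ and omits the regularization parameter $\lambda$. FR also treat the QRE as unique. This raises a second question:

> (Q2) *In which range, and under which reading of the criterion, can the bound hold?*

Our bound is valid for all parameters. It implies (1) for small $\varepsilon$ whenever $\gamma\ge\Delta_{\min}^2$, which includes every $\gamma\ge1/4$. We show that (1) cannot hold uniformly as $\gamma\to0$ or $\lambda\to\infty$. We also show that two stricter readings of the criterion make the statement false.

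## 2 Preliminaries

**Mathematical background.** For distributions $p,q$ on a finite set with $q>0$, let $\mathrm{KL}(p\|q)=\sum_x p(x)\log\frac{p(x)}{q(x)}$ and $\chi^2(p\|q)=\sum_x\frac{(p(x)-q(x))^2}{q(x)}$. The span of a function is $\mathrm{sp}(f)=\max f-\min f$. An infimum over the empty set is $+\infty$.

**Entropy-regularized Markov games.** A game has a finite state space $\mathcal S$, finite action spaces $\mathcal A,\mathcal B$, a transition model $P$, a discount factor $\gamma\in[0,1)$ and a regularization parameter $\lambda>0$. We put $d=\max\{|\mathcal A|,|\mathcal B|\}$ and exclude the trivial case $d=1$. Policies are stationary, and we write $\mu_s=\mu(\cdot\mid s)$ and $\nu_s=\nu(\cdot\mid s)$. Given a reward $R=(R^1,R^2)$, the value of player 1 is

$$
V^{1,\mu,\nu}(s)=\mathbb E_s^{\mu,\nu}\sum_{t\ge0}\gamma^t\big[R^1(S_t,A_t,B_t)-\lambda\log\mu_{S_t}(A_t)\big].
$$

The value of player 2 is defined symmetrically.

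**Equilibria and exploitability.** A best response maximizes a player's value at every state. A QRE is a pair of mutual best responses. The exploitability of $\pi=(\mu,\nu)$ in the true game with reward $R$ is

$$
\mathcal E(\pi,R)=\max_{s,\mu',\nu'}\ \max\big\{V^{1,\mu',\nu}(s)-V^{1,\mu,\nu}(s),\ V^{2,\mu,\nu'}(s)-V^{2,\mu,\nu}(s)\big\}.
$$

An upper bound on $\mathcal E$ therefore applies to every initial distribution.

**Uniform sampling.** The experts play a QRE $(\mu^*,\nu^*)$ for an unknown reward with $\|R\|_\infty\le R_{\max}$. A query at $(s,a,b)$ returns a draw from $P(\cdot\mid s,a,b)$ and one action of each expert at $s$. Queries are independent, and a round queries every triple once. After $k$ rounds, each expert has been observed $n=k|\mathcal A||\mathcal B|$ times per state, using $N=|\mathcal S|n$ queries in total. The empirical frequencies are denoted by $\hat P$ and $\hat\pi=(\hat\mu,\hat\nu)$.

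**Multi-agent Inverse Reinforcement Learning.** The feasible set $\mathcal R$ consists of the rewards with $\|R\|_\infty\le R_{\max}$ for which $(\mu^*,\nu^*)$ is a QRE under $P$. It contains the true reward. The recovered set $\hat{\mathcal R}$ consists of the rewards for which $\hat\pi$ is a QRE under $\hat P$. Section 4 treats norm constraints on $\hat{\mathcal R}$.

**Definition 2.1** (Optimality criterion; FR, Definition E.2). The procedure is $(\varepsilon,\delta,N)$-correct if, after $N$ queries and with probability at least $1-\delta$,

$$
\sup_{R\in\mathcal R}\inf_{\hat R\in\hat{\mathcal R}}\mathcal E(\hat\pi,R)\le\varepsilon
\qquad\text{and}\qquad
\sup_{\hat R\in\hat{\mathcal R}}\inf_{R\in\mathcal R}\mathcal E(\hat\pi,R)\le\varepsilon. \tag{2}
$$

The policy evaluated in (2) is the equilibrium of the recovered game $(\hat P,\hat R)$. Whenever that equilibrium is unique, it equals $\hat\pi$ by the definition of $\hat{\mathcal R}$. We do not need to assume uniqueness.

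In the second inequality, FR print player 2's term with a minimum over deviations. That expression is nonzero even at an exact equilibrium, so we read it as the deviation gain used in their first inequality.

## 3 Sample complexity in entropy-regularized games

This section answers (Q1). We argue for player 1 and drop the player index, since player 2 is symmetric. Put $M=R_{\max}/(1-\gamma)$. For $V\in\mathbb R^{\mathcal S}$, write

$$
Q_V(s,a,b)=R(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V(s'),\qquad
Q_V(s,a,\nu)=\sum_b\nu_s(b)Q_V(s,a,b).
$$

**Characterization of best responses.** We start from the standard soft Bellman equation, together with a span bound that is independent of $\lambda$.

**Lemma 3.1.** *For any reward and transition model, every policy $\bar\nu$ has a unique best response. A policy $\bar\mu$ is this best response if and only if it is positive and some $V\in\mathbb R^{\mathcal S}$ satisfies*

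$$
Q_V(s,a,\bar\nu)=V(s)+\lambda\log\bar\mu_s(a)\qquad\text{for all }s,a. \tag{3}
$$

*In that case $V=V^{\bar\mu,\bar\nu}$. If moreover $\|R\|_\infty\le R_{\max}$, then $\mathrm{sp}(V)\le\mathrm{sp}(Q_V)\le2M$.*

**From policy error to exploitability.** The next lemma is deterministic. It therefore covers the whole feasible set without a union bound over rewards.

**Lemma 3.2** (Error propagation). *Let $\eta\ge0$, and suppose that $\chi^2(\hat\mu_s\|\mu_s^*)\le\eta^2$ and $\chi^2(\hat\nu_s\|\nu_s^*)\le\eta^2$ at every state. Then*

$$
\sup_{R\in\mathcal R}\mathcal E(\hat\pi,R)\le\frac{2M\eta+\lambda\eta^2}{1-\gamma}.
$$

**Recovering feasible rewards.** It remains to make $\eta$ small. We use the same assumption as FR.

**Assumption 3.3.** All probabilities $\mu_s^*(a)$ and $\nu_s^*(b)$ are at least $\Delta_{\min}>0$.

For $\varepsilon>0$ and $\delta\in(0,1)$, set

$$
X=\frac{R_{\max}^2}{(1-\gamma)^4\varepsilon^2},\qquad L=\log\frac{4|\mathcal S||\mathcal A||\mathcal B|}{\delta}.
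$$

**Theorem 3.4** (Sample complexity). *Under Assumption 3.3, stop uniform sampling after the first round in which*

$$
n>3L\max\Big\{16dX,\ \frac{2d\lambda}{(1-\gamma)\varepsilon},\ \frac1{\Delta_{\min}}\Big\}. \tag{4}
$$

*Then the procedure is $(\varepsilon,\delta,N)$-correct, with*

$$
N=\tilde{\mathcal O}\left(\frac{R_{\max}^2|\mathcal S|\,d}{(1-\gamma)^4\varepsilon^2}+\frac{\lambda|\mathcal S|\,d}{(1-\gamma)\varepsilon}+\frac{|\mathcal S|}{\Delta_{\min}}+|\mathcal S||\mathcal A||\mathcal B|\right).
$$

The first term dominates as $\varepsilon\to0$. The third pays for observing every action, and the fourth for completing a round. Comparing terms gives the theorem of FR.

**Corollary 3.5** (The bound of FR). *Suppose that $\lambda\varepsilon\le R_{\max}^2/(1-\gamma)^3$ and that one of the following holds:*

1. *$\gamma\ge1/4$ and $X\ge1$;*
2. *$\gamma\ge\Delta_{\min}^2$ and $X\ge1/\Delta_{\min}$.*

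*Then the sample size in Theorem 3.4 satisfies $N\le49LF$.*

The conditions on $\lambda\varepsilon$ and $X$ only ask that $\varepsilon$ be small. Some such condition is implicit in (1), because $F\to0$ as $\varepsilon\to\infty$.

## 4 Can the statement be strengthened?

This section answers (Q2). Its results are proved in Appendix C and are not needed for Section 3. As in FR, the number of rounds is determined by the parameters.

**Small discount factors and strong regularization.** The expert policies must be estimated even when the future is irrelevant.

**Proposition 4.1.** *Consider one state, two actions per player and uniform experts. With probability at least $1/12$,*

$$
\sup_{R\in\mathcal R}\mathcal E(\hat\pi,R)\ge\frac1{1-\gamma}\max\Big\{\frac{\lambda}{4n},\ \frac{R_{\max}}{\sqrt{2n}}-\lambda\Big\}.
$$

For $\delta<1/12$, correctness thus requires $n\ge\lambda/(4(1-\gamma)\varepsilon)$, so no bound is uniform in $\lambda$. When $\lambda\le\varepsilon$, it also requires $n\ge R_{\max}^2/(8\varepsilon^2)$. The example satisfies Assumption 3.3 for every $\Delta_{\min}\le1/2$. Hence a uniform bound of the form (1) needs $\gamma\gtrsim\Delta_{\min}^2$, up to logarithmic factors.

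**Bounded recovered rewards.** Equation (3) also shows that each fixed feasible reward is close to a recovered one. This is the only upper bound for which the accuracy of $\hat P$ matters.

**Proposition 4.2.** *Let Assumption 3.3 hold, fix $R\in\mathcal R$ before sampling, and let $n\ge12L/\Delta_{\min}$. With probability at least $1-2\delta$, some $\hat R\in\hat{\mathcal R}$ satisfies*

$$
\|\hat R-R\|_\infty\le\beta:=4(M+\lambda)\sqrt{\frac{L}{k\Delta_{\min}}}.
$$

*If (4) also holds, then on the same event (2) holds with $\hat{\mathcal R}$ restricted to any ball $\|\hat R\|_\infty\le r$ with $r\ge\|R\|_\infty+\beta$.*

Recovered rewards may therefore always be bounded by $R_{\max}+\beta$. They may be bounded by $R_{\max}$ itself when some feasible reward has slack $\beta$. Without slack, the criterion can fail however many samples are taken.

**Proposition 4.3.** *There is a one-state game in which, with probability tending to $1/2$ as $n\to\infty$, no $\hat R\in\hat{\mathcal R}$ satisfies $\|\hat R\|_\infty\le R_{\max}$.*

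**Multiple equilibria.** A regularized general-sum game can have several QREs. One could then replace $\mathcal E(\hat\pi,R)$ in (2) by the supremum of $\mathcal E(\pi,R)$ over all QREs $\pi$ of $(\hat P,\hat R)$, as FR do for unregularized games in their Definition 3.3. The bound (1) is false for that criterion.

**Proposition 4.4.** *For every $m$ there is a game with $m+1$ states, two actions per player, $\gamma=\Delta_{\min}=1/2$, $\lambda=1$ and $R_{\max}=11$ with the following property. After $k$ rounds, the criterion over all QREs fails for every $\varepsilon<1/72$ with probability at least $1-8k^2/m$.*

Uniform sampling then needs $\Omega(|\mathcal S|^{3/2})$ queries, whereas (1) is linear in $|\mathcal S|$.

## 5 Conclusion and future work

The criterion of FR reduces to two facts: the empirical experts are hard to exploit under every feasible reward, and the recovered set is nonempty. Both follow from a relative error bound on the action frequencies. Two directions remain.

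**Controlling all equilibria.** Proposition 4.4 gives a lower bound for this stronger criterion. We have not determined its exact sample complexity.

**Criteria for reward transfer.** Criterion (2) can hold even when $\hat P$ is inaccurate. Guarantees in a new environment will need a criterion that depends more strongly on the recovered reward.

## Contents of Appendix

Appendix A discusses related work. Appendix B proves the main theorem, and Appendix C proves the results of Section 4. Appendix D states the standard inequalities we use.

## A Related Work

**Regularized MDPs.** Lemma 3.1 is standard [Nachum et al., 2017; Geist et al., 2019]. Cao et al. [2021] use it to describe feasible rewards, and FR apply it to games. Identity (5) below is the performance difference lemma of Kakade and Langford [2002] in regularized form. For a fixed opponent, it is the soft suboptimality identity of Mei et al. [2020].

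**Multi-agent imitation learning.** The closest argument to ours is the analysis of behavior cloning by Freihaut, Viano, Cevher, Geist and Ramponi [2025, Theorem 3.1], which follows work of Tang et al. [2024]. They also compare with the expert equilibrium and apply a performance difference lemma. Their result concerns unregularized games and trajectory data, and its rate is our leading term multiplied by a squared concentrability coefficient. Bergerault et al. [2026] give further exploitability bounds under continuity of best responses. Our contribution is to observe that the theorem of FR reduces to an imitation bound of this kind, and to prove that bound uniformly over the regularized feasible set.

**Feasible reward sets.** Metelli et al. [2021] move a reward between two problems while keeping its value function fixed. Barbara et al. [2026] correct for the opponent's estimation error in bimatrix games by shifting rows of the payoff matrix. Proposition 4.2 combines these two devices. Estimating the entire set in Hausdorff distance between rewards is a different task from (2). It requires quadratically many samples in $|\mathcal S|$ already for one agent [Metelli et al., 2023]. Liao et al. [2025] study it for regularized zero-sum games with linear structure.

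## B Proofs of Section 3

Both lemmas follow from one identity. Suppose that $V,\bar\mu,\bar\nu$ satisfy (3), and let $(\mu,\nu)$ be any policy pair. Along every trajectory,

$$
\sum_{t\ge0}\gamma^t\big[\gamma V(S_{t+1})-V(S_t)\big]=-V(S_0).
$$

Add the expectation of this sum to the definition of $V^{\mu,\nu}$, and then use (3) to substitute for $V(S_t)$:

$$
\begin{aligned}
V^{\mu,\nu}(s)-V(s)
&=\mathbb E_s^{\mu,\nu}\sum_{t\ge0}\gamma^t\big[Q_V(S_t,A_t,\nu)-V(S_t)-\lambda\log\mu_{S_t}(A_t)\big]\\
&=\mathbb E_s^{\mu,\nu}\sum_{t\ge0}\gamma^t\big[Q_V(S_t,A_t,\nu)-Q_V(S_t,A_t,\bar\nu)-\lambda\,\mathrm{KL}(\mu_{S_t}\|\bar\mu_{S_t})\big].
\end{aligned}\tag{5}
$$

**Proof of Lemma 3.1.** Given a solution of (3), take $\nu=\bar\nu$ in (5). This yields $V^{\mu,\bar\nu}\le V$, with equality at all states exactly when $\mu=\bar\mu$. So any solution of (3) consists of the unique best response and its value.

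It remains to find a solution. The map

$$
(TV)(s)=\lambda\log\sum_a\exp\big(Q_V(s,a,\bar\nu)/\lambda\big)
$$

is monotone and satisfies $T(V+c)=TV+\gamma c$ for constants $c$. Hence it is a contraction in the supremum norm. At its fixed point $V$, the numbers $\bar\mu_s(a)=\exp\big((Q_V(s,a,\bar\nu)-V(s))/\lambda\big)$ sum to one over $a$ and solve (3).

Finally, $V(s)-\lambda\log|\mathcal A|$ lies between $\min Q_V$ and $\max Q_V$, because $V=TV$. If $\|R\|_\infty\le R_{\max}$, it follows that

$$
\mathrm{sp}(V)\le\mathrm{sp}(Q_V)\le2R_{\max}+\gamma\,\mathrm{sp}(V).
$$

Both spans are therefore at most $2M$. ∎

**Proof of Lemma 3.2.** Fix $R\in\mathcal R$. By Lemma 3.1, equation (3) holds for $(\bar\mu,\bar\nu)=(\mu^*,\nu^*)$ and some $V$ with $\mathrm{sp}(Q_V)\le2M$.

Cauchy–Schwarz gives $\|\hat\nu_s-\nu_s^*\|_1\le\eta$, and $\log x\le x-1$ gives $\mathrm{KL}(\hat\mu_s\|\mu_s^*)\le\eta^2$. Since $\hat\nu_s-\nu_s^*$ sums to zero, we may center $Q_V$ at the midpoint of its range to obtain

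$$
|Q_V(s,a,\hat\nu)-Q_V(s,a,\nu^*)|\le M\eta.
$$

Apply (5) with $\nu=\hat\nu$, first to an arbitrary $\mu$ and then to $\hat\mu$:

$$
V^{\mu,\hat\nu}\le V+\frac{M\eta}{1-\gamma},\qquad
V^{\hat\mu,\hat\nu}\ge V-\frac{M\eta+\lambda\eta^2}{1-\gamma}.
$$

Subtracting proves the claim for player 1. The same argument applies to player 2. ∎

**Proof of Theorem 3.4.** Let $p$ be one of the expert probabilities and $\hat p$ its estimate. There are at most $2|\mathcal S||\mathcal A||\mathcal B|$ of them. By (4), $\theta=\sqrt{3L/(np)}$ is less than $1$. The Chernoff bound gives $\mathbb P(|\hat p-p|\ge\theta p)\le2e^{-L}$. Thus, with probability at least $1-\delta$, all expert probabilities satisfy

$$
|\hat p-p|<\sqrt{3Lp/n}<p. \tag{6}
$$

On this event, $(\hat p-p)^2/p<3L/n$, so Lemma 3.2 applies with $\eta^2=3dL/n$. By (4), both $2M\eta$ and $\lambda\eta^2$ are at most $(1-\gamma)\varepsilon/2$. Hence $\mathcal E(\hat\pi,R)\le\varepsilon$ for every $R\in\mathcal R$.

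By (6), $\hat\mu$ and $\hat\nu$ are also positive. The reward

$$
\hat R^1(s,a,b)=\lambda\log\hat\mu_s(a),\qquad \hat R^2(s,a,b)=\lambda\log\hat\nu_s(b)
$$

satisfies (3) for both players in the recovered game, with $V=0$. Thus $\hat{\mathcal R}$ is nonempty, as is $\mathcal R$, and both inequalities in (2) follow.

At stopping, $n$ exceeds the right side of (4) by at most $|\mathcal A||\mathcal B|$. Multiplying by $|\mathcal S|$ gives the bound on $N$. ∎

**Proof of Corollary 3.5.** We have $\Delta_{\min}\le1/d\le1/2$. In both cases, therefore, $\gamma\ge\Delta_{\min}^2$ and $X\ge1$. Hence $F\ge|\mathcal S||\mathcal A||\mathcal B|X$, which is at least each of

$$
|\mathcal S||\mathcal A||\mathcal B|,\qquad |\mathcal S|dX,\qquad \frac{|\mathcal S|d\lambda}{(1-\gamma)\varepsilon}.
$$

Also $F\ge|\mathcal S|/\Delta_{\min}$. In case 1 this follows from $\gamma^2|\mathcal A||\mathcal B|\ge1/8\ge\Delta_{\min}^3$, and in case 2 from $X\ge1/\Delta_{\min}$. Consequently $N\le F+48LF\le49LF$. ∎

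## C Proofs of Section 4

In all three examples, $\mathcal A=\mathcal B=\{-1,1\}$. We write $x_s$ and $y_s$ for the means of $\hat\mu_s$ and $\hat\nu_s$, omitting $s$ when there is one state.

**Proof of Proposition 4.1.** The mean $y$ is an average of $n$ independent uniform signs, so $\mathbb Ey^2=1/n$ and $\mathbb Ey^4\le3/n^2$. By Paley–Zygmund, $y^2\ge1/(2n)$ with probability at least $1/12$.

The zero reward is feasible. Under it, player 2 gains $\lambda\,\mathrm{KL}(\hat\nu\|\nu^*)$ per step by switching to $\nu^*$. By Pinsker's inequality, this gain is at least $\lambda y^2/2$.

The reward $R^1(a,b)=\sigma R_{\max}ab$, $R^2=0$ is feasible for either sign $\sigma$. Choose $\sigma$ with $\sigma xy\le0$. Player 1 then earns at most $\lambda\log2\le\lambda$ per step under $\hat\pi$, while a pure action earns $R_{\max}|y|$. Summing the discounted gains gives both bounds. ∎

**Proof of Proposition 4.2.** Let $V$ solve (3) for $R$ and $(\mu^*,\nu^*)$. It does not depend on the samples, and $\mathrm{sp}(V)\le2M$. Hoeffding's inequality and a union bound over triples and players give

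$$
\|(P-\hat P)V\|_\infty\le M\sqrt{2L/k}
$$

with probability at least $1-\delta$. Since $n>3L/\Delta_{\min}$, event (6) also has probability at least $1-\delta$. On the intersection, define

$$
\hat R(s,a,b)=R(s,a,b)+\gamma\big((P-\hat P)V\big)(s,a,b)+Q_V(s,a,\nu^*)-Q_V(s,a,\hat\nu)+\lambda\log\frac{\hat\mu_s(a)}{\mu_s^*(a)}.
$$

Averaging $\hat R+\gamma\hat PV$ over $b\sim\hat\nu_s$ gives

$$
Q_V(s,a,\nu^*)+\lambda\log\frac{\hat\mu_s(a)}{\mu_s^*(a)}=V(s)+\lambda\log\hat\mu_s(a).
$$

With the symmetric definition for player 2, Lemma 3.1 shows that $\hat R\in\hat{\mathcal R}$.

By (6), every relative error $|\hat p/p-1|$ is at most $\sqrt{3L/(n\Delta_{\min})}\le1/2$. Using $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, and bounding the $Q_V$ difference as in Lemma 3.2, we obtain

$$
\|\hat R-R\|_\infty\le\gamma M\sqrt{\frac{2L}{k}}+M\sqrt{\frac{3dL}{n}}+2\lambda\sqrt{\frac{3L}{n\Delta_{\min}}}\le\beta.
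$$

The last step uses $n\ge k$ and $d\le1/\Delta_{\min}$. The restricted recovered set is thus nonempty, which is all that the proof of Theorem 3.4 requires of it. ∎

**Proof of Proposition 4.3.** Take $R^1(a,b)=aR_{\max}$ and $R^2=0$. Then $\mu^*(a)\propto\exp(aR_{\max}/\lambda)$ and $\nu^*$ is uniform. Suppose that $\hat R\in\hat{\mathcal R}$ has norm at most $R_{\max}$. Subtracting the two equations (3) for player 1 gives

$$
\lambda\log\frac{\hat\mu(1)}{\hat\mu(-1)}\le2R_{\max}=\lambda\log\frac{\mu^*(1)}{\mu^*(-1)}.
$$

Hence $\hat\mu(1)\le\mu^*(1)$. By the central limit theorem, this fails with probability tending to $1/2$. ∎

**Proof of Proposition 4.4.** From a state $s_0$, every joint action leads to a uniformly random one of $m$ absorbing states. Both experts are uniform everywhere, so $0\in\mathcal R$. With probability at least $1-8k^2/m$, the $4k$ successors sampled at $s_0$ are distinct. We show that the criterion fails on this event.

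If some $|x_s|$ or $|y_s|$ exceeds $1/4$, Pinsker's inequality gives $\mathcal E(\hat\pi,0)\ge1/32$. Since $\hat\pi$ is a QRE for every recovered reward, the first inequality of the criterion fails. We may therefore assume that all these means lie in $[-1/4,1/4]$.

Let $U$ be the set of successors of $s_0$ sampled with $a=1$. Let $q$ be the distribution on $\{-1,1\}$ with mean $1/2$. Define

$$
\begin{aligned}
\hat R^1(s,a,b)&=\log\hat\mu_s(a)+\mathbf 1_U(s)\,\frac{b-y_s}{1/2-y_s}\Big(1+\log\frac{q(a)}{\hat\mu_s(a)}\Big),\\
\hat R^2(s,a,b)&=\log\hat\nu_s(b)+\mathbf 1_U(s)\,\frac{a-x_s}{1/2-x_s}\,\log\frac{q(b)}{\hat\nu_s(b)}.
\end{aligned}
$$

Every logarithm here has absolute value at most $1$, and the two prefactors involving $x_s,y_s$ have absolute value at most $5$. Thus $\|\hat R\|_\infty\le11$. Each prefactor has mean $0$ under the opponent's empirical policy and mean $1$ under $q$. In particular, $\hat\pi$ satisfies (3) with $V^1=V^2=0$, so $\hat R\in\hat{\mathcal R}$.

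Let $\pi'=(\mu',\nu')$ agree with $\hat\pi$, except that both players use $q$ on $U$ and

$$
\mu'_{s_0}(a)=\hat\mu_{s_0}(a)\,e^{\mathbf 1\{a=1\}}/Z,
$$

where $Z$ normalizes. Put $V^2=0$. Put $V^1=2$ on $U$, $V^1(s_0)=\log Z$ and $V^1=0$ elsewhere. Distinctness of the successors gives $\gamma(\hat PV^1)(s_0,a,b)=\mathbf 1\{a=1\}$. So (3) holds for both players, and $\pi'$ is a second QRE of $(\hat P,\hat R)$.

Now take any $R\in\mathcal R$. In the true game, actions at $s_0$ do not affect the future, and player 2 uses $\hat\nu_{s_0}$ in both equilibria. Let

$$
\bar\mu(a)\propto\exp\sum_b\hat\nu_{s_0}(b)R^1(s_0,a,b).
$$

By switching to $\bar\mu$ at $s_0$, player 1 gains $\mathrm{KL}(\hat\mu_{s_0}\|\bar\mu)$ under $\hat\pi$ and $\mathrm{KL}(\mu'_{s_0}\|\bar\mu)$ under $\pi'$. With $p=\hat\mu_{s_0}(1)\in[3/8,5/8]$,

$$
\mu'_{s_0}(1)-p=\frac{(e-1)p(1-p)}{1+(e-1)p}\ge\frac16.
$$

One of $\hat\mu_{s_0}$ and $\mu'_{s_0}$ is therefore at $\ell_1$ distance at least $1/6$ from $\bar\mu$. By Pinsker's inequality, the corresponding gain is at least $1/72$. Since $R$ was arbitrary, the second inequality of the criterion fails. ∎

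## D Technical Results

The following inequalities are classical. Only the first is used for Theorem 3.4.

**Chernoff** [Mitzenmacher and Upfal, 2005, Chapter 4]. If $\hat p$ is the average of $n$ independent Bernoulli($p$) variables and $0<\theta<1$, then $\mathbb P(|\hat p-p|\ge\theta p)\le2\exp(-np\theta^2/3)$.

**Hoeffding.** If $\bar Y$ is the average of $k$ independent variables with values in an interval of length $2M$, then $\mathbb P(|\bar Y-\mathbb E\bar Y|\ge t)\le2\exp(-kt^2/(2M^2))$ for $t>0$.

**Pinsker.** For distributions $p,q$ on a finite set, $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$.

**Paley–Zygmund.** If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$.
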